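# Sharp thresholds for finite termination of the inertial hybrid algorithm with constant parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial hybrid algorithm of Tian and Jiang for monotone Lipschitz variational inequalities either meets its stopping test or converges strongly. We ask, for constant parameters, when the first alternative is guaranteed. If the algorithm starts outside the solution set, then none of the iterates it generates is a solution, so its published stopping theorem is incorrect. The extrapolated point, however, can be an exact solution. We prove that, with inertia $\alpha>0$, this happens after finitely many steps whenever a local error bound constant $\theta$ exceeds an explicit number $\theta_*(\alpha)$ and a normalized curvature $\kappa$ at the nearest solution is below an explicit number $\kappa_*(\alpha)<1/4$. Both bounds are sharp. Let $\gamma$ be the relaxation factor, so that always $\theta\le\gamma/2$. For every $\theta\in(0,\gamma/2)$ and every finite $\kappa\ge0$ violating one of the bounds, we construct a smooth convex minimization problem in $\mathbb R^3$ whose solution set has interior points and on which the algorithm never stops.

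**MSC:** 47J25; 47H05; 65K15; 90C25

**Keywords:** Variational inequality problem; Inertial hybrid algorithm; Projection and contraction method; Finite termination; Curvature; Sharp threshold

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$ be monotone and $L$-Lipschitz continuous. The variational inequality problem asks for a point $x\in C$ with

$$\langle Fx,u-x\rangle\ge0,\quad\forall u\in C.\tag{1.1}$$

We write $S$ for its solution set and assume that $S\ne\emptyset$.

The extragradient method of Korpelevich [1] and the projection and contraction method of He [2] are classical methods for (1.1). Dong et al. [3] added inertia to He's method and proved weak convergence. Strong convergence can be enforced by the hybrid step of Haugazeau [4], which was developed in [5–7] and combined with inertia in [8].

In 2020, Tian and Jiang [9] brought these ideas together. With constant parameters $\alpha\ge0$, $\lambda\in(0,1/L)$ and $\gamma\in(0,2)$, their method is the following.

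**Algorithm 1** Given $x_0,x_1\in H$, compute for $n\ge1$

$$\begin{cases}
w_n=x_n+\alpha(x_n-x_{n-1}),\\
y_n=P_C(w_n-\lambda Fw_n),\\
d_n=(w_n-y_n)-\lambda(Fw_n-Fy_n),\\
z_n=w_n-\gamma\beta_nd_n,\\
C_n=\{u\in H:\|z_n-u\|\le\|w_n-u\|\},\\
Q_n=\{u\in H:\langle u-x_n,x_1-x_n\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_1,
\end{cases}\tag{1.2}$$

where $\beta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\beta_n=0$ otherwise. Stop after step $n$ if $y_n=w_n$.

The square in $\beta_n$ is missing from the statement of the algorithm in [9], but it is used in the proofs there; see [9, (3.5)].

Two theorems are stated in [9]. Theorem 3.1 there says that $x_{n+1}\in S$ if the algorithm stops at step $n$. Theorem 3.2 there says that $x_n\to P_Sx_1$ if it never stops. Which of the two cases occurs is not discussed.

For other methods, finite termination is known under weak sharpness [10]. For feasibility problems with a Slater point, it is known for methods whose steps are deliberately lengthened or prescribed in advance [11–14]. For Haugazeau's method, Pang [15] proved sublinear rates and gave slowly convergent examples. We know of no earlier criterion for a hybrid method to terminate because of its inertial term.

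In this paper, we give such a criterion and show that it cannot be improved. Let $x_1\notin S$. We first observe that the conclusion of [9, Theorem 3.1] fails whenever the algorithm stops. The correct output is $w_n$, and without inertia the algorithm never stops.

For $\alpha>0$, let $\rho_*$ be the unique positive root of

$$\Phi_\alpha(\rho)=(1+\alpha)\rho^3+\alpha\rho^2+\alpha(\alpha-1)\rho-\alpha^2,$$

and put

$$\theta_*(\alpha)=\left(\frac{\max\{1-\alpha,0\}}{1+\alpha}\right)^2,\qquad
\kappa_*(\alpha)=\frac{\rho_*^2}{(1+\alpha)\rho_*+\alpha}.\tag{1.3}$$

Definition 2.3 attaches two local numbers to every instance. The *depth* $\theta\in[0,\gamma/2]$ is an error bound constant. In the smooth cases of Lemma 2.5, the *curvature* $\kappa\in[0,\infty]$ is $\operatorname{dist}(x_1,S)$ times the largest principal curvature of $\partial S$ at $P_Sx_1$. We prove that, in any Hilbert space, the algorithm stops if

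$$\theta>\theta_*(\alpha)\quad\text{and}\quad\kappa<\kappa_*(\alpha).\tag{1.4}$$

For each pair $(\theta,\kappa)\in(0,\gamma/2)\times[0,\infty)$ that violates (1.4), including the equality cases, we construct an instance on which it never stops.

The number $\theta_*$ is the familiar critical damping value of a scalar momentum recursion; see [16]. The main work concerns $\kappa_*$, which comes from the hybrid step. Our construction smooths a maximum of simple convex functions, a device used for lower bounds in [17].

## 2 Preliminaries

The assumptions of Sect. 1 remain in force, and $x_1\notin S$. The set $S$ is closed and convex. Put

$$x^*=P_Sx_1,\qquad D=\|x_1-x^*\|,\qquad e=(x_1-x^*)/D.$$

We give each $w\in H$ the coordinates $(s,h)$ defined by

$$w=x^*+D(s+he),\qquad s\perp e,\quad h\in\mathbb R.$$

Then $S\subset\{h\le0\}$.

For $w\in H$, let $y,d,z$ be obtained from $w$ as in (1.2). We write

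$$C[w]=\{u:\|z-u\|\le\|w-u\|\},\qquad Q[x]=\{u:\langle u-x,x_1-x\rangle\le0\},$$

and call $C[w]$ the *cut* at $w$. Thus $C_n=C[w_n]$, $Q_n=Q[x_n]$ and $P_{Q[x]}x_1=x$.

**Lemma 2.1** ([9, (3.2), (3.3), (3.7)]) *The conditions $y=w$, $d=0$ and $w\in S$ are equivalent. Moreover,*

$$\langle w-y,d\rangle\ge(1-\lambda L)\|w-y\|^2,\qquad \|d\|\le(1+\lambda L)\|w-y\|,$$

*and $\langle y-u,d\rangle\ge0$ for all $u\in S$.*

For $w\in S$, we have $C[w]=H$. For $w\notin S$, put

$$\nu(w)=\frac d{\|d\|},\qquad\delta(w)=\frac\gamma2\langle w-y,\nu(w)\rangle>0.$$

Since $z=w-2\delta(w)\nu(w)$, we have

$$C[w]=\{u:\langle w-u,\nu(w)\rangle\ge\delta(w)\}.\tag{2.1}$$

Lemma 2.1 gives

$$\langle w-u,\nu(w)\rangle\ge\frac2\gamma\,\delta(w)>\delta(w),\quad\forall u\in S.\tag{2.2}$$

**Lemma 2.2** ([9, Theorem 3.2 and Step 1 of its proof]) *At every step of Algorithm 1, $S\subset C_n\cap Q_n$. If the algorithm never stops, then $x_n\to x^*$ strongly.*

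**Definition 2.3** The *depth* of the instance is

$$\theta=\liminf_{w\to x^*,\ w\notin S}\frac{\delta(w)}{\operatorname{dist}(w,S)}.$$

Its *curvature* $\kappa$ is the infimum of all $k>0$ for which there is $\Gamma\ge0$ such that

$$\|\nu(w)-e\|\le k\|s\|+\Gamma|h|\quad\text{for all }w\notin S\text{ near }x^*.\tag{2.3}$$

We set $\kappa=\infty$ if there is no such $k$.

By (2.2), $\theta\le\gamma/2$. By Lemma 2.1, $\delta(w)$ is comparable to $\|w-y\|$. So $\theta>0$ means exactly that the usual error bound $\operatorname{dist}(w,S)=O(\|w-y\|)$ holds near $x^*$.

**Lemma 2.4** *Let $k>\kappa$. There are a constant $\Gamma'$ and a neighborhood of $x^*$ in which the following hold.*

(i) *If $w\notin S$, then $\nu(w)$ is a positive multiple of $e+m(w)$, where $m(w)\perp e$ and $\|m(w)\|\le k\|s\|+\Gamma'|h|$.*

(ii) *If $h\le-\frac k2\|s\|^2$, then $w\in S$.*

*Proof* Take $x^*$ as the origin and $D$ as the unit of length. Choose $k_0<k$ and $\Gamma$ for which (2.3) holds. Then $\nu(w)\to e$, and so $\|m(w)\|=(1+o(1))\|\nu(w)-e\|$. This gives (i).

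For (ii), fix a small $s\perp e$ and an integer $I\ge1$. Put $t=\|s\|/I$ and

$$u_j=\frac jI\,s-\frac k2\,j(j+1)t^2e,\qquad 0\le j\le I.$$

We have $u_0=0\in S$. If $u_{j-1}\in S$ and $u_j\notin S$, then (2.2) and (2.3) give

$$\begin{aligned}
0<\langle u_j-u_{j-1},\nu(u_j)\rangle
&\le-kjt^2+\|u_j-u_{j-1}\|\,\|\nu(u_j)-e\|\\
&\le jt^2\bigl[-k+(1+k\|s\|)(k_0+\Gamma k\|s\|)\bigr].
\end{aligned}$$

This is impossible when $\|s\|$ is below a bound independent of $I$. Hence $u_I\in S$. Letting $I\to\infty$, we get $u:=s-\frac k2\|s\|^2e\in S$.

Finally, let $w=u-re$ be near $0$, with $r>0$. If $w\notin S$, then (2.2) gives $-r\langle e,\nu(w)\rangle>0$, contrary to (i). □

We say that $S$ is *smooth at $x^*$* if $S=\{g\le0\}$ near $x^*$, where $g$ is $C^2$ and $\nabla g(x^*)\ne0$. In that case put $\mathbf n=\nabla g/\|\nabla g\|$, so that $\mathbf n(x^*)=e$. The *largest principal curvature* $K$ is the norm of the restriction of $\mathbf n'(x^*)$ to $e^\perp$. Expanding $g$ at $P_Sw$ gives

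$$\operatorname{dist}(w,S)=(1+o(1))\frac{g(w)}{\|\nabla g(x^*)\|},\qquad w\to x^*,\ w\notin S.\tag{2.4}$$

**Lemma 2.5** *Let $S$ be smooth at $x^*$.*

(i) *If $F=0$ near $x^*$, then $\theta=\gamma/2$ and $\kappa=DK$.*

(ii) *Suppose that $x^*\in\operatorname{int}C$ and that, as $w\to x^*$ with $w\notin S$,*

$$\frac{\|Fw\|}{\operatorname{dist}(w,S)}\to L_0>0,\qquad\frac{Fw}{\|Fw\|}=\mathbf n(w)+O(\operatorname{dist}(w,S)).$$

*Then $\theta=\gamma\lambda L_0/2$ and $\kappa=DK$. This applies with $L_0=L$ if $x^*\in\operatorname{int}C$ and $F=L(I-P_S)$ near $x^*$.*

*Proof* Let $w\notin S$ be near $x^*$. In case (i), $y=P_Sw$ and $d=w-y$, so $\nu(w)=\mathbf n(y)$. In case (ii), $y=w-\lambda Fw$ and $d=\lambda Fy\neq0$, so $y\notin S$ and $\nu(w)=Fy/\|Fy\|$. In both cases $\|w-y\|=O(\operatorname{dist}(w,S))$, and hence

$$\nu(w)=\mathbf n(w)+O(\operatorname{dist}(w,S)).$$

The values of $\theta$ now follow from the definition of $\delta(w)$.

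By (2.4), $\operatorname{dist}(w,S)=O(|h|+\|s\|^2)$. Therefore

$$\nu(w)-e=D\,\mathbf n'(x^*)s+o(\|s\|)+O(|h|),$$

which gives $\kappa\le DK$. The points with $h=\|s\|^2>0$ lie outside $S$, and they show that $\kappa\ge DK$. □

The next two lemmas contain the algebra behind (1.3). The polynomial $\Phi_\alpha$ has exactly one positive root by Descartes' rule of signs. Since $\Phi_\alpha(0)<0<\Phi_\alpha(1)$, we have $\rho_*<1$.

**Lemma 2.6** *Let $\alpha>0$ and $0<k\le\kappa_*(\alpha)$. Define $\rho>0$ and $b$ by*

$$1+\alpha+\frac\alpha\rho=\frac\rho k,\qquad b=1+\frac1{2k}.\tag{2.5}$$

*Then $\rho\le\rho_*<1$, and the following hold.*

(i) *$\alpha-(1+\alpha)\rho^2\ge\dfrac{\rho^4}{2kb}$, with equality if and only if $k=\kappa_*(\alpha)$.*

(ii) *$b(1-\rho)>1$.*

(iii) *$k<\min\{1/4,\ 1/(1+2\alpha)\}$.*

*Proof* Put $W=(1+\alpha)\rho+\alpha$. Then $k=\rho^2/W$, which is strictly increasing in $\rho$. Hence $\rho\le\rho_*<1$ and $k<1/(1+2\alpha)$. Also $\Phi_\alpha(\rho)\le0$, with equality exactly when $k=\kappa_*(\alpha)$. Using $kW=\rho^2$ and expanding, we obtain

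$$\begin{aligned}
W\bigl[(2k+1)(\alpha-(1+\alpha)\rho^2)-\rho^4\bigr]&=-(1+\rho)^2\Phi_\alpha(\rho),\\
(\alpha+\rho^2)W(1-\rho-2k\rho)&=(1+\rho)\bigl[2\rho^3(1-\rho)-\Phi_\alpha(\rho)\bigr],\\
W\bigl[\rho(1-\rho)-k\bigr]&=\rho\bigl[\alpha-(1+\alpha)\rho^2\bigr].
\end{aligned}$$

The first identity gives (i), since $2kb=2k+1$. The second gives (ii), since $1-\rho-2k\rho=2k[b(1-\rho)-1]$. The third and (i) give $k<\rho(1-\rho)\le1/4$. □

**Lemma 2.7** *Let $\alpha>0$. For $\vartheta\in[0,1)$, define*

$$a_0=a_1=1,\qquad a_{i+1}=(1-\vartheta)\bigl((1+\alpha)a_i-\alpha a_{i-1}\bigr).\tag{2.6}$$

(i) *If $\vartheta>\theta_*(\alpha)$, then $(1-\vartheta)(1+\alpha-\alpha/r)<r$ for all $r\in(0,1]$.*

(ii) *All $a_i$ are positive if and only if $\vartheta\le\theta_*(\alpha)$. If $\vartheta>0$, then $a_1,a_2,\dots$ decrease strictly as long as they are positive.*

(iii) *Given $\theta\in(\theta_*(\alpha),1)$ and $\zeta>0$, there are $\vartheta\in(0,\theta)$ and $N\ge1$ such that*

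$$a_1>\dots>a_{N+1}>0,\qquad a_{N+1}<\zeta(a_N-a_{N+1}).$$

*Proof* (i) It suffices to show that $(1+\alpha)r-\alpha\le r^2/(1-\theta_*)$. For $\alpha\le1$, this is $((1+\alpha)r-2\alpha)^2\ge0$. For $\alpha\ge1$, the left side is at most $2r-1\le r^2$.

(ii) The monotonicity follows from (2.6) by induction, and the case $\vartheta=0$ is trivial. While the terms are positive, the ratios $r_i=a_i/a_{i-1}$ satisfy

$$r_1=1,\qquad r_{i+1}=(1-\vartheta)(1+\alpha-\alpha/r_i).$$

If $0<\vartheta\le\theta_*$, then $\alpha<1$, and this recursion preserves the interval $[2\alpha/(1+\alpha),1]$. Suppose that $\vartheta>\theta_*$ and all $a_i$ are positive. Then the ratios decrease by (i) and stay above $\alpha/(1+\alpha)$. Their limit contradicts (i).

(iii) By (ii), some $a_I$ is nonpositive when $\vartheta=\theta$. Let $\bar\vartheta$ be the least $\vartheta\in[\theta_*,\theta]$ with $\min_{i\le I}a_i\le0$. Then $\bar\vartheta>\theta_*$, and by continuity this minimum is $0$ at $\bar\vartheta$. Let $N+1$ be the first index with $a_{N+1}=0$ at $\bar\vartheta$. Any $\vartheta$ slightly below $\bar\vartheta$ has the required properties. □

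## 3 Main results

We begin with the stopping rule.

**Theorem 3.1** *Let $x_1\notin S$. Then no iterate $x_n$, $n\ge1$, of Algorithm 1 belongs to $S$. If the algorithm stops at step $n$, then $w_n\in S$ and $x_{n+1}=x_n\notin S$. In particular, it never stops when $\alpha=0$.*

*Proof* By (2.1) and (2.2), $S\subset\operatorname{int}C_n$ when $w_n\notin S$. The same is true when $w_n\in S$, since then $C_n=H$. Suppose that $x_{n+1}\in S$. Then $x_{n+1}$ is a local minimizer of $\|\cdot-x_1\|^2$ on $Q_n$, and hence a global one. So $x_n=x_{n+1}\in S$. By descent we reach $x_1\in S$, a contradiction.

If the algorithm stops at step $n$, then $w_n\in S$ and $C_n=H$, so $x_{n+1}=P_{Q_n}x_1=x_n$. If $\alpha=0$, then $w_n=x_n\notin S$ for all $n$. □

**Theorem 3.2** *Let $F:H\to H$ be monotone and $L$-Lipschitz continuous, with $S\ne\emptyset$. Let $0<\lambda<1/L$, $0<\gamma<2$, $\alpha>0$ and $x_1\notin S$. If the depth and the curvature satisfy*

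$$\theta>\theta_*(\alpha)\quad\text{and}\quad\kappa<\kappa_*(\alpha),$$

*then, for every $x_0\in H$, Algorithm 1 stops at some step $n$, and $w_n\in S$.*

*Proof* Take $x^*$ as the origin and $D$ as the unit of length, so that $x_1=e$. Suppose that the algorithm never stops. Then $w_n\notin S$ for all $n$, and $x_n,w_n\to0$ by Lemma 2.2. Write

$$x_n=s_n+h_ne,\qquad w_n=\sigma_n+\eta_ne,\qquad s_n,\sigma_n\perp e.$$

Since $0\in Q_n$ and $x_n\ne0$, we have $h_n\ge\|x_n\|^2>0$.

Fix $\kappa<k'<k<\kappa_*(\alpha)$, and let $\rho,b$ correspond to $k$ as in (2.5). We use Lemma 2.4 with $k'$. All statements below concern sufficiently large $n$. Put

$$p_n=\frac{s_n}{1-h_n},\qquad m_n=m(w_n),\qquad M_n=\max\{\|p_n\|,\rho\|p_{n-1}\|\}.$$

Thus $e-p_n$ and $e+m_n$ are outer normals of $Q_n$ and $C_n$, respectively.

*Step 1. We describe one iteration.*

The optimality condition for the projection onto $C_n\cap Q_n$ reads

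$$(1-h_{n+1})(e-p_{n+1})=\mu(e-p_n)+\mu'(e+m_n),\qquad\mu,\mu'\ge0,$$

where $\mu=0$ unless $x_{n+1}\in\partial Q_n$. The $e$-components give $\mu+\mu'=1-h_{n+1}$. With $\tau_n=\mu'/(\mu+\mu')\in[0,1]$, we get

$$p_{n+1}=(1-\tau_n)p_n-\tau_nm_n.\tag{3.1}$$

If $\tau_n<1$, then $x_{n+1}\in\partial Q_n$, that is,

$$(1-h_{n+1})(1+\langle p_n,p_{n+1}\rangle)=(1-h_n)(1+\|p_n\|^2).$$

Hence

$$h_n-h_{n+1}=\tau_n\,\frac{(1-h_n)\langle p_n,p_n+m_n\rangle}{1+\langle p_n,p_{n+1}\rangle}\qquad\text{if }\tau_n<1.\tag{3.2}$$

By (2.5),

$$\|\sigma_n\|\le(1+\alpha)\|p_n\|+\alpha\|p_{n-1}\|\le\frac\rho kM_n.\tag{3.3}$$

Since $w_n\notin S$, Lemma 2.4(ii) gives

$$\eta_n=(1+\alpha)h_n-\alpha h_{n-1}\ge-\frac{\rho^2}{2k}M_n^2.\tag{3.4}$$

*Step 2. We show that $bM_n^2\le h_n$.*

By Lemma 2.4(ii), the point $-s_n/k'-\|s_n\|^2e/(2k')$ belongs to $S$, and hence to $Q_n$. This means that

$$\Bigl(1+\frac1{k'}\Bigr)\|s_n\|^2\le(1-h_n)\Bigl(h_n+\frac{\|s_n\|^2}{2k'}\Bigr).$$

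So $h_n\ge(1+\frac1{2k'})\|s_n\|^2$. Since $k'<k$ and $h_n\to0$, we get $h_n\ge b\|p_n\|^2$. This proves the claim if $M_n=\|p_n\|$.

Otherwise $M_n=\rho\|p_{n-1}\|$, and so $h_{n-1}\ge bM_n^2/\rho^2$. By (3.4) and Lemma 2.6(i),

$$(1+\alpha)h_n\ge\Bigl(\frac{\alpha b}{\rho^2}-\frac{\rho^2}{2k}\Bigr)M_n^2\ge(1+\alpha)bM_n^2,$$

which proves the claim in this case too.

It now follows from (3.4) that $|\eta_n|=O(h_n)$. By Lemma 2.4(i) and (3.3),

$$\|m_n\|\le\frac{k'}k\,\rho M_n+O(h_n).\tag{3.5}$$

*Step 3. We show that $M_n^2=o(h_n)$.*

By Lemma 2.6 and $k<\kappa_*(\alpha)$, the number

$$q=\min\left\{\frac{\alpha-\rho^4/(2kb)}{1+\alpha},\ 1-\frac{1+\rho}b\right\}$$

satisfies $\rho^2<q<1$. Fix $\zeta\in(0,1/b)$, and put

$$R_n=\max\{\zeta,M_n^2/h_n\}\le1/b,\qquad T_n=\sqrt{R_nh_n}.$$

Then $M_n\le T_n$ and $h_n=o(T_n)$, so (3.5) gives $\|m_n\|\le\rho T_n$. By (3.1), $M_{n+1}\le(1-\tau_n+\tau_n\rho)T_n$. By convexity of the square,

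$$M_{n+1}^2\le\bigl(1-(1-\rho^2)\tau_n\bigr)R_nh_n.\tag{3.6}$$

If $\tau_n=1$, then (3.6) and (3.4) at index $n+1$ give

$$(1+\alpha)h_{n+1}\ge\Bigl(\alpha-\frac{\rho^4}{2kb}\Bigr)h_n.$$

If $\tau_n<1$, then $1+\langle p_n,p_{n+1}\rangle\ge1-T_n^2\ge1-h_n$, and (3.2) gives

$$h_n-h_{n+1}\le\tau_n(1+\rho)T_n^2\le\tau_n\frac{1+\rho}b\,h_n.$$

In both cases,

$$h_{n+1}\ge\bigl(1-(1-q)\tau_n\bigr)h_n\ge qh_n.\tag{3.7}$$

Since $0<h_n\to0$, this forces $\sum_n\tau_n=\infty$. Dividing (3.6) by the first inequality in (3.7), we obtain

$$R_{n+1}\le\max\bigl\{\zeta,\ (1-(q-\rho^2)\tau_n)R_n\bigr\}.$$

Hence $R_n=\zeta$ eventually. Since $\zeta$ was arbitrary, $M_n^2=o(h_n)$.

*Step 4. We derive a contradiction.*

By Step 3, (3.1), (3.3) and (3.5), the vectors $p_n$, $s_n$, $s_{n+1}$, $\sigma_n$ and $m_n$ all have norm $o(\sqrt{h_n})$. From $x_{n+1}\in Q_n$, we get

$$h_{n+1}\le h_n+\langle p_n,s_{n+1}-s_n\rangle=h_n+o(h_n).$$

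Put $r_n=h_n/h_{n-1}$. Together with (3.7), this shows that $r:=\limsup r_n$ lies in $[q,1]$.

Fix $\vartheta\in(\theta_*(\alpha),\theta)$. From $x_{n+1}\in C_n$, (2.1) and $\|e+m_n\|\ge1$, we get

$$\eta_n-h_{n+1}+\langle\sigma_n-s_{n+1},m_n\rangle\ge\delta(w_n)\ge\vartheta\operatorname{dist}(w_n,S)\ge\vartheta\eta_n,$$

where the last inequality uses $S\subset\{h\le0\}$. Division by $h_n$ yields

$$r_{n+1}\le(1-\vartheta)(1+\alpha-\alpha/r_n)+o(1).$$

Therefore $r\le(1-\vartheta)(1+\alpha-\alpha/r)$, contrary to Lemma 2.7(i). □

The next theorem shows that neither inequality in Theorem 3.2 can be weakened.

**Theorem 3.3** *Let $\alpha>0$, $\lambda>0$, $\gamma\in(0,2)$, $\theta\in(0,\gamma/2)$ and $\kappa\in[0,\infty)$. Put $L=2\theta/(\gamma\lambda)$, so that $\lambda<1/L$. Suppose that*

$$\theta\le\theta_*(\alpha)\quad\text{or}\quad\kappa\ge\kappa_*(\alpha).$$

*Then there are a convex function $f:\mathbb R^3\to\mathbb R$ with $L$-Lipschitz gradient and a starting point $x_0=x_1$ such that, for $C=\mathbb R^3$ and $F=\nabla f$:*

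(i) *$S$ has interior points and is smooth at $x^*$;*

(ii) *the depth equals $\theta$ and the curvature equals $\kappa$;*

(iii) *Algorithm 1 never stops.*

*Proof* We use coordinates $(s,s',h)$ in $\mathbb R^3$, and write $(s,h)$ for $(s,0,h)$. Let $x_0=x_1=e=(0,1)$. Two observations will be used repeatedly.

First, $y=w-\lambda Fw$ and $d=\lambda Fy$, because $C=\mathbb R^3$. So if $Fw$ and $Fy$ are positive multiples of one unit vector $\nu$, then $w\notin S$ and

$$C[w]=\{u:\langle w-u,\nu\rangle\ge\theta\|Fw\|/L\}.\tag{3.8}$$

Second, if $C_n=Q[\xi]$ and $\xi\in Q_n$, then $x_{n+1}=\xi$.

*Step 1. We treat the case $\theta\le\theta_*(\alpha)$.*

Let $S=\{h+\frac\kappa2s'^2\le0\}$ and $f=\frac L2\operatorname{dist}(\cdot,S)^2$. Then (i) holds, and (ii) follows from Lemma 2.5. By (3.8), $C[te]=Q[(1-\theta)te]$ for $0<t\le1$. Let $a_n$ be given by (2.6) with $\vartheta=\theta$. By Lemma 2.7(ii) and induction, $x_n=a_ne$ and $w_n=a_{n+1}e/(1-\theta)\notin S$ for all $n$.

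From now on, assume that $\theta>\theta_*(\alpha)$ and $\kappa\ge k:=\kappa_*(\alpha)$. Let $\rho=\rho_*$ and $b$ be as in (2.5). Let $\varepsilon>0$ be small. All constants below, including those implied by $O(\cdot)$ and $\asymp$, are independent of $\varepsilon$ and of the index $j$.

*Step 2. We prescribe the tail of the orbit.*

For $j\ge0$, put

$$t_j=\varepsilon(-\rho)^j,\qquad\xi_j=(t_j,\ bt_j^2-|t_j|^3),$$

$$\nu_j=\frac{e-\xi_j}{\|e-\xi_j\|}=\bigl(-t_j+O(|t_j|^3),\ 1+O(t_j^2)\bigr),\qquad U_j(x)=\langle x-\xi_j,\nu_j\rangle.$$

Thus $Q[\xi_j]=\{U_j\le0\}$. By Lemma 2.6(ii),

$$U_j(\xi_{j+1})=(1+\rho)\bigl(1-b(1-\rho)\bigr)t_j^2+O(|t_j|^3)<0.\tag{3.9}$$

For $j\ge1$, let $\omega_j=\xi_j+\alpha(\xi_j-\xi_{j-1})$. By (2.5) and the equality in Lemma 2.6(i),

$$\omega_j=\Bigl(-\frac{t_{j+1}}k,\ -\frac{t_{j+1}^2}{2k}+(\alpha\rho^{-3}-1-\alpha)|t_j|^3\Bigr).$$

Hence

$$\omega_j-\xi_{j+1}=-\Bigl(1+\frac1k\Bigr)(t_{j+1},t_{j+1}^2)+(0,c_0|t_j|^3),\qquad c_0=\frac{(1-\rho^3)(\alpha-\rho^3)}{\rho^3}.$$

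Here $c_0>0$, because $\alpha>\rho^2$ by Lemma 2.6(i). In the inner product with $\nu_{j+1}$ the quadratic terms cancel, and so

$$\delta_j:=U_{j+1}(\omega_j)=c_0|t_j|^3+O(t_j^4)>0.\tag{3.10}$$

*Step 3. We fit a convex set to this tail.*

For $j\ge1$, put $\pi_j=\omega_j-(\delta_j/\theta)\nu_{j+1}$. Its first coordinate is $\sigma_j=-t_{j+1}/k+O(t_j^4)$. There are numbers $A_j,B_j=O(|t_j|^3)$ such that

$$\pi_j=\Bigl(\sigma_j,\ -\frac k2\sigma_j^2-A_j\Bigr)$$

and $\nu_{j+1}$ is a positive multiple of $(k\sigma_j+B_j,1)$.

Fix a smooth function $\chi$ that equals $1$ near $1$ and is supported in $[\sqrt\rho,1/\sqrt\rho]$. Define

$$\psi(s)=\frac k2s^2+\sum_{j\ge1}\bigl(A_j+B_j(s-\sigma_j)\bigr)\chi(s/\sigma_j).$$

The $\sigma_j$ alternate in sign, and $0<\sigma_{j+2}/\sigma_j<\rho$. So the terms of the sum have disjoint supports. For $i=0,1,2$, the $i$th derivative of the $j$th term is $O(|t_j|^{3-i})$, and $|s|\asymp|t_j|$ on its support. Therefore $\psi$ is $C^2$, with

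$$\psi(0)=\psi'(0)=0,\qquad\psi''(0)=k,\qquad\psi''=k+O(\varepsilon)>0.$$

The set

$$E=\Bigl\{(s,s',h):h+\psi(s)+\frac\kappa2s'^2\le0\Bigr\}$$

is closed, convex and contained in $\{h\le0\}$. Its principal curvatures at $0$ are $k$ and $\kappa$. By construction, $\pi_j\in\partial E$, and $\nu_{j+1}$ is the outer unit normal there. Hence $P_E\omega_j=\pi_j$.

*Step 4. We define $f$.*

We must lead the algorithm from $e$ to the prescribed tail. We do this along the line through $e$ and $\xi_0$. We have

$$U_1(\xi_0)=\bigl(\rho(1+\rho)+b(1-\rho^2)\bigr)\varepsilon^2+O(\varepsilon^3).$$

So there is a unique $v$ such that

$$\omega_0:=\xi_0-\alpha v\nu_0\quad\text{satisfies}\quad U_1(\omega_0)=\theta\varepsilon^{7/3}.\tag{3.11}$$

This $v$ is positive, depends continuously on $\varepsilon$, and satisfies $v\asymp\varepsilon^2$.

For $i\in\{0,1\}$ and $j\ge1$,

$$U_i(\pi_j)=-\frac{(t_{j+1}-t_i)^2}{2k}+O(\varepsilon^3),\qquad(\rho-\rho^2)\varepsilon\le|t_{j+1}-t_i|\le2\varepsilon.$$

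Also $\pi_j\to0$ and $U_0(\omega_0)=-\alpha v$. So there are constants $0<c<c'$ such that

$$\begin{aligned}
-c'\varepsilon^2\le U_0(x)&\le-2c\varepsilon^2&&\text{for }x\in\{\omega_0,0,\pi_1,\pi_2,\dots\},\\
U_1(x)&\le-2c\varepsilon^2&&\text{for }x\in\{0,\pi_1,\pi_2,\dots\}.
\end{aligned}\tag{3.12}$$

Apply Lemma 2.7(iii) with $\zeta=\min\{1/4,\alpha\}\,c/c'$. This gives $\vartheta<\theta$, $N$ and $a_0,\dots,a_{N+1}$, all independent of $\varepsilon$. Put

$$\mu=a_{N+1},\qquad\Lambda=\frac v{a_N-\mu},\qquad\ell=\Lambda\mu,\qquad X(r)=\xi_0+\Lambda(r-\mu)\nu_0.$$

Then $\ell\asymp\varepsilon^2$. Since $\mu<\zeta$, $\ell<\zeta v$ and $\alpha v\le c'\varepsilon^2$, we have

$$\mu\le\frac c{4c'},\qquad\ell\le c\varepsilon^2.\tag{3.13}$$

The starting point is $e=X(\mu+\|e-\xi_0\|/\Lambda)$. The argument of $X$ here is continuous in $\varepsilon$ and tends to infinity as $\varepsilon\to0$. So we can choose $\varepsilon$ arbitrarily small with

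$$e=X(\mu^{-m})\quad\text{for some integer }m\ge1.\tag{3.14}$$

Let $Z$ be the slab $\{-2c'\varepsilon^2\le U_0\le-\ell\}$. The point $X(0)$ lies on its upper face. Define the convex functions

$$G_0=\varepsilon^{8/3}\operatorname{dist}(\cdot,E),\qquad G_1=\varepsilon^{7/3}(U_1+c\varepsilon^2),\qquad G_2=\frac{\vartheta}{2(\theta-\vartheta)}\operatorname{dist}(\cdot,Z)^2,$$

and put

$$G=\max\{G_0,G_1,G_2\},\qquad f(x)=L\min_u\Bigl\{G(u)+\frac12\|u-x\|^2\Bigr\}.$$

Let $J$ and $J_i$ be the proximal mappings of $G$ and $G_i$. By the standard properties of the Moreau envelope [18, Chap. 12], $f$ is convex, $F=\nabla f=L(I-J)$ is $L$-Lipschitz continuous, and $S$ is the set of minimizers of $G$. Since $G\ge G_i$, we have

$$G(J_ix)=G_i(J_ix)\quad\Longrightarrow\quad Jx=J_ix.\tag{3.15}$$

We also use the fact that $J_0x=P_Ex$ when $\operatorname{dist}(x,E)\le\varepsilon^{8/3}$.

By (3.12) and (3.13), $G=G_0$ near $0$. Hence $S=\{G=0\}\subset E$, and near $0$ we have $S=E$ and $F=L(I-P_S)$. Thus $x^*=0$, $D=1$, and (i) holds. Lemma 2.5 gives (ii).

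*Step 5. We compute the cuts at three kinds of points.*

(a) Let $w$ lie on the line $X(\mathbb R)$, with $r:=\operatorname{dist}(w,Z)\ge\ell$. Put $y=w-\lambda L(w-J_2w)$. The points $J_2w$ and $J_2y$ lie on the same line and on the same side of $Z$ as $w$. Their distances from $Z$ are

$$(1-\vartheta/\theta)r\qquad\text{and}\qquad(1-\vartheta/\theta)(1-\lambda L\vartheta/\theta)r.$$

Both points are within $O(r)$ of $\xi_0$, while $\operatorname{dist}(\xi_0,E)$ and $U_1(\xi_0)$ are $O(\varepsilon^2)$. So at both points

$$G_2\asymp r^2,\qquad G_0,\ |G_1|=O(\varepsilon^{7/3}r)=O(\varepsilon^{1/3}r^2).$$

By (3.15), $J=J_2$ at $w$ and $y$. By (3.8), $w\notin S$, and $C[w]$ is the half-space containing $Z$ whose boundary is parallel to $Z$ and passes through $w+\vartheta(P_Zw-w)$.

(b) Let $w=\omega_0$ and $y=w-\lambda L(w-J_1w)$. Since $J_1x=x-\varepsilon^{7/3}\nu_1$, the points $J_1w$ and $J_1y$ are within $2\varepsilon^{7/3}$ of $\omega_0$. By (3.11)–(3.13), at both points

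$$G_1=(c+o(1))\varepsilon^{13/3},\qquad G_0=O(\varepsilon^{14/3}),\qquad G_2=0.$$

So $J=J_1$ at $w$ and $y$. By (3.8) and (3.11), $\omega_0\notin S$ and $C[\omega_0]=Q[\xi_1]$.

(c) Let $w=\omega_j$ with $j\ge1$, and let $y=w-\lambda L(w-\pi_j)$. By (3.10), $\operatorname{dist}(w,E)=\delta_j/\theta<\varepsilon^{8/3}$. Hence $J_0w=J_0y=\pi_j$. By (3.12) and (3.13), $G(\pi_j)=G_0(\pi_j)=0$. So $Jw=Jy=\pi_j$. By (3.8) and (3.10), $\omega_j\notin S$ and $C[\omega_j]=Q[\xi_{j+1}]$.

*Step 6. We run the algorithm.*

Suppose that $x_{n-1}=x_n=X(R)$, where $R=\mu^{-i}$ and $0\le i\le m$. By (3.14), this holds for $n=1$ with $i=m$.

By (a) and (2.6), the next $N$ extrapolated points are

$$X\bigl(Ra_{j+1}/(1-\vartheta)\bigr),\qquad 1\le j\le N,$$

and the corresponding iterates are $X(Ra_{j+1})$. Indeed, each of these extrapolated points lies above $Z$ at distance at least $\Lambda\mu=\ell$. Each new iterate lies in the preceding set $Q_n$, because the $a_j$ decrease.

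The last of these iterates is $X(R\mu)$. The next extrapolated point $w$ lies on the line and satisfies

$$U_0(w)=R(\ell-\alpha v)-\ell.$$

Suppose first that $i\ge1$. By (3.12) and (3.13),

$$U_0(w)\le-c\varepsilon^2/\mu\le-4c'\varepsilon^2.$$

So $w$ lies below $Z$ at distance at least $2c'\varepsilon^2\ge\ell$. By (a), $w\notin S$, and $C[w]$ contains the current iterate. That iterate is therefore repeated, and we are back in the initial situation with $i-1$ in place of $i$.

Eventually we reach $i=0$. Then the last iterate is $X(\mu)=\xi_0$, and $w=\omega_0$. By (b), (c) and (3.9), the later iterates are $\xi_1,\xi_2,\dots$, and the later extrapolated points are $\omega_1,\omega_2,\dots$. No extrapolated point belongs to $S$, which proves (iii). □

Combining Theorems 3.2 and 3.3 with Lemma 2.6(iii), we obtain the following criterion.

**Corollary 3.4** *Fix $\alpha>0$, $\lambda>0$, $\gamma\in(0,2)$, $\theta\in(0,\gamma/2)$ and $\kappa\in[0,\infty)$. Consider all instances of (1.1), in all real Hilbert spaces, with $\lambda L<1$, $x_1\notin S$, depth $\theta$ and curvature $\kappa$. Algorithm 1 stops on every such instance, for every $x_0$, if and only if*

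$$\theta>\theta_*(\alpha)\quad\text{and}\quad\kappa<\kappa_*(\alpha).$$

*In particular, if $\kappa\ge1/4$, then no constant inertia $\alpha\ge0$ guarantees termination on this class.*

*Remark 3.5* The solution $w_n$ found at termination need not be $x^*$. Since $w_n\in S$ and $x^*\in Q_n$, it satisfies the computable bound

$$\|w_n-x^*\|^2\le\|w_n-x_1\|^2-D^2\le\|w_n-x_1\|^2-\|x_n-x_1\|^2.$$

## 4 Applications

We now specialize Theorem 3.2 to the two problems treated in [9, Sect. 4]. Throughout, $\alpha>0$, $0<\gamma<2$, $x_1\notin S$, and $K$ is the largest principal curvature of $\partial S$ at $x^*$.

### 4.1 Constrained convex minimization problem

Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and suppose that it attains its minimum on $C$. Take $F=\nabla f$ and $0<\lambda<1/L$. Then $S$ is the set of minimizers of $f$ on $C$, and (1.2) is Algorithm 2 of [9].

**Theorem 4.1** *Suppose that $x^*\in\operatorname{int}C$ and that $f=f(x^*)+\frac12\max\{g,0\}^2$ near $x^*$, where $g$ is $C^2$, $g(x^*)=0$ and $\nabla g(x^*)\ne0$. If*

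$$\tfrac12\gamma\lambda\|\nabla g(x^*)\|^2>\theta_*(\alpha)\quad\text{and}\quad DK<\kappa_*(\alpha),$$

*then the algorithm stops at some step $n$, and $w_n$ minimizes $f$ on $C$.*

*Proof* Near $x^*$, we have $S=\{g\le0\}$ and $F=\max\{g,0\}\nabla g$. By (2.4), Lemma 2.5(ii) applies with $L_0=\|\nabla g(x^*)\|^2$. Now use Theorem 3.2. □

### 4.2 Split feasibility problem

Let $A\ne0$ be a bounded linear operator from $H$ to a real Hilbert space $H_2$. Let $Q\subset H_2$ be closed and convex, with $C\cap A^{-1}Q\ne\emptyset$. Take $F=A^*(I-P_Q)A$ and $0<\lambda<1/\|A\|^2$. Then $F$ is monotone and $\|A\|^2$-Lipschitz continuous, and $S=C\cap A^{-1}Q$ [9, Lemmas 4.4 and 4.5]. In this setting, (1.2) is Algorithm 3 of [9].

**Theorem 4.2** *Suppose that one of the following holds.*

(i) *$Ax^*\in\operatorname{int}Q$, and $C$ is smooth at $x^*$. In this case put $\theta=\gamma/2$.*

(ii) *$x^*\in\operatorname{int}C$, and $Q$ is smooth at $Ax^*$, with an outer unit normal $\nu_Q$ such that $A^*\nu_Q\ne0$. In this case put $\theta=\gamma\lambda\|A^*\nu_Q\|^2/2$.*

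*If $\theta>\theta_*(\alpha)$ and $DK<\kappa_*(\alpha)$, then the algorithm stops at some step $n$ with $w_n\in C$ and $Aw_n\in Q$. For $\alpha\ge1$, the condition on $\theta$ is automatic.*

*Proof* In case (i), $F=0$ near $x^*$, and Lemma 2.5(i) applies.

In case (ii), let $Q=\{g_Q\le0\}$ near $Ax^*$, and put $\mathbf n_Q=\nabla g_Q/\|\nabla g_Q\|$. Then $S$ is smooth at $x^*$, with $g=g_Q\circ A$. For $w\notin S$ near $x^*$,

$$Fw=\operatorname{dist}(Aw,Q)\,A^*\mathbf n_Q(P_QAw).$$

Applying (2.4) to $S$ and to $Q$, we get

$$\operatorname{dist}(Aw,Q)=(\|A^*\nu_Q\|+o(1))\operatorname{dist}(w,S).$$

Moreover, $\mathbf n(w)$ is the normalization of $A^*\mathbf n_Q(Aw)$. So Lemma 2.5(ii) applies with $L_0=\|A^*\nu_Q\|^2$. In both cases, Theorem 3.2 gives the conclusion. □

## 5 Numerical examples

Table 1 lists some values of the thresholds, computed from (1.3). Raising $\alpha$ up to $1$ weakens the condition on the depth. By Lemma 2.6(iii), however, the admissible curvature tends to zero as $\alpha\to\infty$.

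**Table 1** The thresholds, with $\rho_*$ and $\kappa_*$ rounded to three decimals

| $\alpha$ | $\theta_*(\alpha)$ | $\rho_*$ | $\kappa_*(\alpha)$ |
|---|---|---|---|
| 1/4 | 9/25 | 0.427 | 0.232 |
| 1/2 | 1/9 | 0.542 | 0.224 |
| 1 | 0 | 0.657 | 0.187 |
| 2 | 0 | 0.761 | 0.135 |
| 4 | 0 | 0.845 | 0.087 |

*Example 1* Let $H=\mathbb R$, $C=(-\infty,0]$, $F=0$ and $x_0=x_1=1$. Take $\gamma=1$ and $\alpha=2$, the values used in the experiments of [9]. Then $d_1=1$, $z_1=0$, $x_2=1/2$ and $w_2=-1/2\in S$. The algorithm stops with $x_3=1/2\notin S$. Since $\|d_1\|=1$, this contradicts [9, Theorem 3.1] with or without the square in $\beta_n$.

For general $\alpha>0$, the iterates of this example follow (2.6) with $\vartheta=1/2$ until the algorithm stops. By Lemma 2.7(ii), it stops if and only if $\alpha>3-2\sqrt2$.

*Example 2* Let $C$ be a closed ball of radius $R$ in a Hilbert space of dimension at least two, and let $F=0$. Then $\theta=\gamma/2$ and $\kappa=D/R$. With $\alpha=2$, the algorithm stops for every $\gamma\in(0,2)$ and every $x_0$ whenever $0<\operatorname{dist}(x_1,C)\le0.135R$.

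## 6 Conclusion

Started outside the solution set, the inertial hybrid algorithm can reach that set only through its extrapolated point. For constant parameters, it must do so when $\theta>\theta_*(\alpha)$ and $\kappa<\kappa_*(\alpha)$. For $0<\theta<\gamma/2$ and finite $\kappa$, both conditions are needed for such a guarantee, already for unconstrained smooth convex minimization in $\mathbb R^3$. This necessity is a worst-case statement, and a particular run may still stop outside the region. We have not treated variable inertia, the case $\theta=0$, or the necessity of the curvature bound at the endpoint $\theta=\gamma/2$.

## References

1. Korpelevich, G.M.: An extragradient method for finding saddle points and for other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
2. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
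3. Dong, Q.L., Cho, Y.J., Zhong, L.L., Rassias, T.M.: Inertial projection and contraction algorithms for variational inequalities. J. Glob. Optim. **70**, 687–704 (2018)
4. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
5. Solodov, M.V., Svaiter, B.F.: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**, 189–202 (2000)
6. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
7. Nakajo, K., Takahashi, W.: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. **279**, 372–379 (2003)
8. Dong, Q.L., Jiang, D., Cholamjiak, P., Shehu, Y.: A strong convergence result involving an inertial forward-backward algorithm for monotone inclusions. J. Fixed Point Theory Appl. **19**, 3097–3118 (2017)
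9. Tian, M., Jiang, B.N.: Inertial hybrid algorithm for variational inequality problems in Hilbert spaces. J. Inequal. Appl. **2020**, 12 (2020)
10. Marcotte, P., Zhu, D.: Weak sharp solutions of variational inequalities. SIAM J. Optim. **9**, 179–189 (1998)
11. De Pierro, A.R., Iusem, A.N.: A finitely convergent "row-action" method for the convex feasibility problem. Appl. Math. Optim. **17**, 225–235 (1988)
12. Bauschke, H.H., Wang, C., Wang, X., Xu, J.: On the finite convergence of a projected cutter method. J. Optim. Theory Appl. **165**, 901–916 (2015)
13. Kolobov, V.I., Reich, S., Zalas, R.: Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems. Math. Program. **194**, 1163–1183 (2022)
14. Bauschke, H.H., Tung, T.T.: Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265 (2026)
15. Pang, C.H.J.: First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247 (2015)
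16. O'Donoghue, B., Candès, E.: Adaptive restart for accelerated gradient schemes. Found. Comput. Math. **15**, 715–732 (2015)
17. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complex. **31**, 1–14 (2015)
18. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
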